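# A short proof of the width-constrained Sauer lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $[n]=\{1,\dots,n\}$. Ratsaby determined how many functions $h:[n]\to\{0,1\}$ of width at most $N$ a class can contain when its difference class has VC-dimension $d$. We give a short proof of this theorem from first principles. The extremal bound comes from one linear dependence, and its explicit value from cutting a binary word at its zeros. No shifting, generating functions or prior results on traces are used. We also prove the accompanying estimate for bounded partitions without the Berry–Esseen theorem.

*Keywords:* Sauer's lemma; Binary functions; Linear dependence; Integer partitions

## 1. Introduction

Write $[n]=\{1,\dots,n\}$ and let $2^{[n]}$ be the set of binary functions on $[n]$. A *pattern* on $S\subseteq[n]$ is a function $S\to\{0,1\}$. A class $\mathcal H\subseteq 2^{[n]}$ *shatters* $S$ if every pattern on $S$ is the restriction of a member of $\mathcal H$, and $VC(\mathcal H)$ is the largest size of a shattered set. The following classical result [9,10,11] is the background to this paper, although our proofs do not use it.

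**Lemma 1** (Sauer's lemma). *A class $\mathcal H\subseteq2^{[n]}$ with $VC(\mathcal H)=d$ has at most $\sum_{k=0}^d\binom nk$ members, and this bound is attained.*

Ratsaby [8] found the corresponding bound for functions that have no long constant stretch. The *width* $\omega_h(x,h(x))$ of $h$ at $x$ is the largest $a\ge0$ such that the window $\{x-a,\dots,x+a\}$ lies in $[n]$ and $h$ is constant on it (see Remark 2 for the boundary convention). For an integer $N\geq0$ put

$$\mathcal H_N=\{h\in\mathcal H:\ \omega_h(x,h(x))\le N\text{ for all }x\in[n]\}.$$

Set $h(0)=0$. The *difference function* $\delta_h\in2^{[n]}$ equals $1$ at $x$ if $h(x)=h(x-1)$, and $0$ otherwise. Since $h$ can be recovered from $\delta_h$ from left to right, $h\mapsto\delta_h$ is a bijection of $2^{[n]}$. Write

$$VC_\Delta(\mathcal H)=VC(\{\delta_h:h\in\mathcal H\}).$$

The main theorem of [8] gives the maximum of $|\mathcal H_N|$ subject to $VC_\Delta(\mathcal H)=d$. The proof there is the only earlier one we know. It shifts the difference class to an ideal, checks that size and run constraints are preserved, and quotes a lemma on the traces of shifted families. It then counts the extremal family through two-dimensional partitions and a bivariate generating function.

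We replace each of these two parts by a one-paragraph argument. The first adapts the linear dependence method of Frankl and Pach [3] (see also the exposition by Gowers [4]). The method produces a minimal set on which every pattern has nonzero weight, and that one fact yields both the dimension constraint and the run constraint. The same upper bound could be deduced from Pajor's inequality [7], which says that a class shatters at least as many sets as it has members, but we do not assume it. The second argument uses the standard encoding of a binary word by the gaps between its zeros. Both devices are known. Our contribution is the short proof that they give of Ratsaby's theorem, including his exact formula.

Section 2 states the results and Section 3 proves them.

## 2. Main results

Let $\mathbb I(E)$ be the indicator of a statement $E$, and let $\binom ab=0$ unless $0\le b\le a$. For integers $s$ and $v\ge0$, put $w_{0,v}(s)=\mathbb I(s=0)$ and

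$$w_{m,v}(s)=\sum_{j=0}^m(-1)^j\binom mj\binom{s-j(v+1)+m-1}{m-1},\qquad m\ge1. \tag{1}$$

Following [8], define

$$
\begin{aligned}
c(k,n-k;m,N)=\binom{n-k}{m-1}\big(&w_{m,2N}(k-m+1)+w_{m-1,2N}(k-m-2N)\\
&+w_{m-1,2N}(k-m-2N-1)\big)
\end{aligned}\tag{2}
$$

and

$$\beta_d^{(N)}(n)=\sum_{k=0}^d\sum_{m=1}^n c(k,n-k;m,N).$$

**Theorem 1** (Ratsaby [8, Theorem 1]). *For $1\le d\le n$ and $N\ge0$,*

$$\max_{\mathcal H\subseteq2^{[n]}:\ VC_\Delta(\mathcal H)=d}|\mathcal H_N|=\beta_d^{(N)}(n).$$

This follows from Lemmas 3 and 4 in Section 3.1.

The other theorem of [8] is an independent estimate for $w_{m,N}$. Let $\phi$ be the standard normal density and put

$$\mu_N=\frac N2,\qquad \sigma_N^2=\frac{N(N+2)}{12},\qquad \rho_N=\frac{\mu_N^2(\mu_N+1)^2}{2(N+1)}=\frac{9\sigma_N^4}{2(N+1)}.$$

These are the constants of [8] with the falling factorials multiplied out.

**Theorem 2** (Ratsaby [8, Theorem 2]). *Let $m,N\ge1$ and $k$ be integers, and let $0<\epsilon<1$. Put $S(k,m,N)=w_{m,N}(k-m+1)$ and*

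$$\hat S(k,m,N)=\frac{(N+1)^m}{\sigma_N\sqrt m}\,\phi\!\left(\frac{k-m(\mu_N+1)+\epsilon}{\sigma_N\sqrt m}\right)\mathbb I(k-m+1\ge0).$$

*Then*

$$|S(k,m,N)-\hat S(k,m,N)|\le(N+1)^m\,\frac{1.531\,\rho_N}{\sigma_N^3\sqrt m}.$$

In [8] this is obtained for some $\epsilon$ from the Berry–Esseen theorem with an explicit constant. Section 3.2 proves it directly for every $\epsilon$.

## 3. Technical work

### 3.1. Lemmas for Theorem 1

Call a set of $2N+2$ consecutive integers in $\{2,\dots,n\}$ a *block*. A function $h$ has width greater than $N$ somewhere exactly when it is constant on $2N+3$ consecutive points of $[n]$. Hence, for $h\in\mathcal H$,

$$h\in\mathcal H_N\iff\text{there is no block on which }\delta_h\text{ is identically }1. \tag{3}$$

Let

$$\mathcal B=\{S\subseteq[n]:\ |S|\le d\text{ and }S\text{ contains no block}\}.$$

We show that both sides of Theorem 1 equal $|\mathcal B|$. We first recall the meaning of (1), which goes back to de Moivre [2].

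**Lemma 2.** *There are exactly $w_{m,v}(s)$ tuples in $\{0,\dots,v\}^m$ with sum $s$.*

**Proof.** This is clear for $m=0$. For $m\ge1$, consider the $m$-tuples of nonnegative integers with sum $s$ in which $j$ prescribed entries exceed $v$. Subtracting $v+1$ from those entries shows that there are $\binom{s-j(v+1)+m-1}{m-1}$ of them. Inclusion–exclusion gives (1). $\square$

**Lemma 3.** $|\mathcal B|=\beta_d^{(N)}(n)$.

**Proof.** The indicator word of a $k$-element subset of $[n]$ can be written uniquely as

$$1^{a_0}\,0\,1^{a_1}\,0\cdots0\,1^{a_{n-k}},\qquad a_i\ge0,\quad\sum_i a_i=k.$$

The set contains no block exactly when

$$a_0\le2N+2\quad\text{and}\quad a_1,\dots,a_{n-k}\le2N+1. \tag{4}$$

Let $m-1$ be the number of positive entries among $a_1,\dots,a_{n-k}$, so that $0\le m-1\le\min(k,n-k)<n$. Choose their positions in $\binom{n-k}{m-1}$ ways and subtract $1$ from each. This leaves $m-1$ numbers in $\{0,\dots,2N\}$ which, together with $a_0$, sum to $k-m+1$. By Lemma 2, the three cases

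$$a_0\le2N,\qquad a_0=2N+1,\qquad a_0=2N+2$$

are counted by the three terms in the parentheses of (2), in that order. Now sum over $1\le m\le n$ and $0\le k\le d$. $\square$

**Lemma 4.** *If $VC_\Delta(\mathcal H)=d$ then $|\mathcal H_N|\le|\mathcal B|$, and equality holds for some such $\mathcal H$.*

**Proof.** Suppose that $|\mathcal H_N|>|\mathcal B|$. Take a real unknown $\lambda_h$ for each $h\in\mathcal H_N$, and define the *weight* of a pattern $p$ on $S$ to be

$$W(p)=\sum_{h\in\mathcal H_N:\ \delta_h|_S=p}\lambda_h .$$

Let $\mathbf 1_S$ be the all-ones pattern on $S$. The homogeneous system

$$W(\mathbf 1_S)=0\qquad(S\in\mathcal B) \tag{5}$$

has more unknowns than equations, so we may fix a nonzero solution. Some pattern then has nonzero weight, because $W(\delta_h)=\lambda_h$. Choose such a pattern with its domain $S$ as small as possible.

If two patterns on $S$ differ only at $x$, their weights add up to the weight of their common restriction to $S\setminus\{x\}$, which is zero by minimality. So changing one bit changes only the sign of the weight, and *every* pattern on $S$ has nonzero weight. In particular, every pattern on $S$ equals $\delta_h|_S$ for some $h\in\mathcal H_N$. This gives $|S|\le d$. Applied to $\mathbf 1_S$, it also shows by (3) that $S$ contains no block. Thus $S\in\mathcal B$ and $W(\mathbf 1_S)\ne0$, contrary to (5).

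For equality, let $\mathcal H$ consist of all $h$ for which $\delta_h$ has at most $d$ ones. Its difference class shatters exactly the sets of size at most $d$, so $VC_\Delta(\mathcal H)=d$. By (3), the map $h\mapsto\delta_h^{-1}(1)$ is a bijection from $\mathcal H_N$ to $\mathcal B$. $\square$

This completes the proof of Theorem 1.

**Remark 1.** Splitting (4) only into the cases $a_0\le2N+1$ and $a_0=2N+2$ removes the sum over $m$:

$$\beta_d^{(N)}(n)=\sum_{k=0}^d\big(w_{n-k+1,\,2N+1}(k)+w_{n-k,\,2N+1}(k-2N-2)\big). \tag{6}$$

**Remark 2.** The formula and proof in [8] treat windows as subsets of $[n]$, as we do. The range $a\le\min\{x,n-x\}$ printed in the definition there would also let a window reach the auxiliary point $0$, where $h(0)=0$. Our argument covers that reading too. Blocks may then start at $1$, Lemma 4 is unchanged, and the first condition in (4) becomes $a_0\le2N+1$. The maximum is therefore (6) without its second term. For $n=d=2$ and $N=0$ this gives $3$, whereas $\beta_2^{(0)}(2)=4$. So the formula of [8] requires windows inside $[n]$.

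### 3.2. Proof of Theorem 2

We show that both quantities being compared are nonnegative and smaller than the permitted error. The Fourier bound used for this is standard. Sharper bounds are due to Bretagnolle [1] and to Mattner and Roos [6] (see also Kesten [5]).

Put $q=N+1\ge2$ and $g(\theta)=q^{-1}\sum_{j=0}^Ne^{ij\theta}$, for $|\theta|\le\pi$. Group consecutive terms of this sum into $\lfloor q/2\rfloor\ge q/3$ disjoint pairs. Each pair has a sum of modulus $2\cos(\theta/2)$. Using $\theta^2<12$, we get

$$|g(\theta)|\le1-\frac23\Big(1-\cos\frac\theta2\Big)\le1-\frac23\Big(\frac{\theta^2}8-\frac{\theta^4}{384}\Big)\le1-\frac{\theta^2}{16}\le e^{-\theta^2/16}.$$

By Lemma 2, for every integer $s$,

$$0\le\frac{w_{m,N}(s)}{q^m}=\frac1{2\pi}\int_{-\pi}^{\pi}g(\theta)^me^{-is\theta}\,d\theta\le\frac1{2\pi}\int_{-\infty}^\infty e^{-m\theta^2/16}\,d\theta=\frac2{\sqrt{\pi m}}.$$

Next, $\sigma_N^2=(q^2-1)/12\ge q^2/16$, so $\sigma_N\ge q/4\ge1/2$. Since $0\le\phi\le1/\sqrt{2\pi}$, the number $\hat S(k,m,N)/q^m$ also lies in $[0,2/\sqrt{\pi m}\,]$. Finally, $\rho_N/\sigma_N^3=9\sigma_N/(2q)>1$ and $2/\sqrt\pi<1.531$. Hence

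$$|S(k,m,N)-\hat S(k,m,N)|\le\frac{2q^m}{\sqrt{\pi m}}\le q^m\,\frac{1.531\,\rho_N}{\sigma_N^3\sqrt m}.\qquad\square$$
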